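# The Price of a Twin: Sharp Limits on the Rate-Distortion Approach to Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-distortion approach to domain generalization rewards a representation for its information about a domain-free latent instance. The latent is unobserved, so the Twins method substitutes a *twin*, a second view of the same latent. We determine the cost of this substitution in finite domain transformation models, when information is pooled over a random domain and the twin's domain is drawn independently. Suppose that latent values have probability at least $1/K$ and domains at least $1/D$, with $K\ge2$ and $D\ge4$, and that the latent penalty avoids collapse at trade-off parameter $\beta>1$. In the worst case, the twin penalty needs a parameter of order
$$\beta\cdot\min\{K^{\beta-1},\ D(1+\beta/\log D)\}$$
to avoid collapse. Our upper and lower bounds agree up to absolute constants. The cost can thus be exponential in $\beta$, whereas Gaussian models need only $\beta^2$. For randomized encoders, fixed $\beta$ and $K,D\to\infty$, we obtain the exact asymptotic value $\beta\min\{K^{\beta-1},D\}$. Using $k$ twins lowers the worst-case cost by at most a factor $O(k)$.

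## 1 Introduction

A predictor trained on a few domains can fail on a new one when it relies on features that were only accidentally useful. Domain generalization tries to prevent this by selecting features that persist across domains. Invariant risk minimization (Arjovsky et al., 2019) selects them with a constraint on the classifier, and Ahuja et al. (2021) add an entropy penalty on the representation.

The paper *A Rate-Distortion Approach to Domain Generalization*, which we call RDDG, extends this penalty to a full information bottleneck (Tishby et al., 2000). The representation pays for information about the observed instance and is rewarded, with weight $\beta$, for information about a domain-free latent. Two steps turn this objective into the Twins method. First, RDDG takes $\beta>1$ to discourage a constant representation. Second, it replaces the latent by another instance that shares the latent or the label. Its Theorem 3.2 states that, in a linear structural equation model, this proxy keeps the guarantee at the same $\beta$.

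We ask how far this principle extends beyond the linear model. If the latent penalty learns something at $\beta$, how much larger must the parameter be before the twin penalty learns anything? Our contributions, for the finite models of Section 2, are the following:

- We prove a reverse data processing inequality. It bounds the information that any encoder loses when the latent is replaced by a twin, and does not depend on the size of the instance space.
- We construct models that match the bound up to an absolute constant, for all $\beta>1$, $K\ge2$ and $D\ge4$. For randomized encoders, we also find the exact leading constant at fixed $\beta$ as $K,D\to\infty$.
- We show that $k$ twins gain at most a factor $O(k)$ in the worst case. We also give a task with two candidate encoders on which the latent penalty generalizes perfectly, while the twin penalty has test error one over an exponentially long range of parameters.

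## 2 Preliminary on Domain Transformations and Twins

All random variables are finite-valued unless stated otherwise, and logarithms are natural. We use the domain transformation model of Robey et al. (2021), as RDDG does.

**Assumption 1** (Domain transformation model with twins). *The latent $X$ and the domains $e,e_1,e_2,\ldots$ are independent, and the domains share one law. For a fixed map $G$, the observed instance is $V=X^e=G(X,e)$ and its twins are $V_j=G(X,e_j)$.*

Let $\mathcal M(K,D)$ be the set of such models in which every latent value has probability at least $1/K$ and every domain has probability at least $1/D$. For uniform laws, $K$ and $D$ count the latents and the domains. An infinite parameter imposes no restriction, and we assume that at least one of the two is finite.

The case $K=\infty$ describes arbitrary latent images seen in $D$ domains. The case $D=\infty$ covers the population version of RDDG's same-label pairing with $K$ balanced classes. There $X$ is the label and $e$ collects all remaining randomness.

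Two modelling choices matter.

**Pooling.** Information is computed with $e$ random, as in the pooled batches that RDDG trains on. Its theorems are written with per-domain entropies. Under Assumption 1, however, fixing $e$ makes $H(\Phi(X^e)\mid X)$ vanish for every map $\Phi$, so that this term could not detect dependence on the domain.

**Independent domains.** A twin may fall in the same domain as the instance. Without this possibility there is no upper bound to prove. For example, let $X=(A,B)$ be uniform on $\{1,\ldots,n\}^2$, and let two equally likely domains display $A$ and $B$ respectively. Then $I(V;X)/H(V)\to1$ as $n\to\infty$, but a twin forced into the other domain is independent of $V$.

## 3 Main Results

### 3.1 Information Bottleneck & Collapse Thresholds

An *encoder* produces $Z$ from $V$, possibly using independent randomness. For a target $T$, the penalty is
$$L_\beta(Z;T)=I(Z;V)-\beta I(Z;T).$$
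For a deterministic encoder, $L_\beta/\beta$ equals the Twins penalty $H(Z\mid T)-\lambda H(Z)$ with $\lambda=1-1/\beta$. We abbreviate
$$I_V=I(Z;V),\qquad I_X=I(Z;X),\qquad I_k=I(Z;V_1,\ldots,V_k).$$
Data processing gives $I_k\le I_X\le I_V$. The *collapse thresholds* of a model are
$$\beta_{\rm lat}=\inf_Z\frac{I_V}{I_X},\qquad \beta_k=\inf_Z\frac{I_V}{I_k},$$
with the infima over encoders whose denominator is positive. Below its threshold, a penalty is minimized only by representations independent of the input. Above it, some encoder beats the constant one. These are the learnability thresholds of Wu et al. (2019) for our two kinds of target.

**Problem 3.1** (Price of a twin). *For $\beta>1$, determine*
$$\Pi_k(\beta,K,D)=\sup\{\beta_k:\ \text{the model lies in }\mathcal M(K,D)\text{ and }\beta_{\rm lat}<\beta\}.$$

If twins could replace the latent for free, we would have $\Pi_1\le\beta$.

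### 3.2 Theoretical Guarantee and Matching Lower Bound

Set
$$d=D\Big(1+\frac{\beta}{\log D}\Big),\qquad m=\min\{K^{\beta-1},d\},$$
where a term with an infinite parameter is infinite.

**Theorem 3.1** (Reverse data processing). *Let $K,D\ge2$ and $\beta\ge1$. In every model of $\mathcal M(K,D)$, every encoder with $I_V\le\beta I_X$ satisfies*
$$I_X\le10\,m\,I_1 .$$
*If $D$ is finite, it also satisfies $I_X\le(2+4d/k)\,I_k$ for all $k\ge1$.*

*Sketch of Proof.* We write the three informations as averages over the likelihood ratios of an output $z$. Because a twin has the same joint law with $X$ as the instance, Jensen's inequality relates these ratios at a single point of the instance space. A scalar inequality then gives the bound. Appendix A has the full proof. $\square$

Hence an encoder that beats the constant one under the latent penalty at $\beta$ also does so under the twin penalty at $10\beta m$. For a deterministic encoder $\Phi$, this remains true with $\Phi(V_1)$ in place of $V_1$, as one sees by applying the theorem to $\Phi\circ G$.

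**Theorem 3.2** (Lower bound). *Let $\beta>1$, $K\ge2$ and $D\ge4$. There is a model in $\mathcal M(K,D)$, with a binary latent, a binary instance and at most three domains, such that $H(V)<\beta I(V;X)$ and*
$$\beta_k\ \ge\ \frac{\beta}{3200}\max\Big\{1,\frac mk\Big\}\qquad\text{for all }k\ge1 .$$

Section 4 describes the models, and Appendix B contains the proof. For $\beta>1$, $K\ge2$ and $D\ge4$, the two theorems give
$$\frac{\beta m}{3200}\ \le\ \Pi_1(\beta,K,D)\ \le\ 10\,\beta m. \tag{1}$$
They also give $\Pi_k=\Theta(\beta\max\{1,m/k\})$ whenever $m=d$, in particular when $K=\infty$. For $k>1$ and $K^{\beta-1}<d$, we prove the lower bound but do not claim that it is tight.

The upper bounds hold encoder by encoder, and the witness in Theorem 3.2 is $Z=V$. These conclusions therefore remain valid if both thresholds are restricted to deterministic encoders. The next theorem concerns the unrestricted thresholds.

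**Theorem 3.3** (Exact constant). *Fix $\beta>1$ and allow randomized encoders. As $\min\{K,D\}\to\infty$,*
$$\Pi_1(\beta,K,D)=(1+o(1))\,\beta\,\min\{K^{\beta-1},D\}.$$

*Sketch of Proof.* For large $K$, the argument for Theorem 3.1 loses a factor $\exp(1)$. We recover it by measuring the slack in Jensen's inequality caused by latents with a very large likelihood ratio. Appendix C has the full proof. $\square$

### 3.3 Comparison with the Gaussian Bottleneck

RDDG derives its practical loss under a Gaussian assumption. If $X$ and $V$ are jointly Gaussian with top canonical correlation $\rho$, then $\beta_{\rm lat}=\rho^{-2}$ (Chechik et al., 2005). The top canonical correlation of $V$ and $V_1$ is $\rho^2$, so $\beta_1=\beta_{\rm lat}^2$.

This squaring rule can be far from the truth. With $\beta_{\rm lat}<6$, it predicts $\beta_1<36$. The first example below, with ten balanced classes and $\pi=3\cdot10^{-5}$, has $\beta_{\rm lat}<6$ and $\beta_1>150{,}000$.

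## 4 Examples

### 4.1 One Clear Domain

Let $N\ge2$ be real and $0<\pi\le1/2$. In **Example A**, $X\sim\mathrm{Bernoulli}(1/N)$. A clear domain, of probability $\pi$, displays $V=X$. The other domain displays $V=0$. For integer $N$, one may view $X$ as the indicator of one of $N$ balanced classes, which leaves all thresholds unchanged.

Lemma B.1 shows that $\beta_{\rm lat}$ is about $1+\log_N(1/\pi)$, whereas $\beta_1\ge\beta_{\rm lat}/\pi$. Reporting a rare clear view costs the encoder only about $\log(1/\pi)$ extra nats. The twin rewards that report only if it is clear too, which happens with probability $\pi$.

### 4.2 A Weak Signal in Rare Views

Let $4\le D<\infty$, $a=3/(2D)$ and $0<\delta\le1/3$. In **Example B**, $X$ is uniform on $\{+1,-1\}$. The domains $+1,-1,0$ have probabilities $a(1+\delta)$, $a(1-\delta)$ and $1-2a$, and $V=\mathbf 1\{e=X\}$. All three probabilities are at least $1/D$. With $\delta^2=3\log D/\beta$, this example accounts for the term $D\beta^2/\log D$ in (1).

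### 4.3 From Collapse to Failure of Generalization

Twins-ERM minimizes the penalty subject to a bound on the training risk. The constraint excludes constant representations, but the gap can reappear as a wrong choice of features. As in the example in Section 5.1 of RDDG, we let the encoder select either an invariant block or a spurious block.

**Proposition 4.1.** *For every $\beta\ge4$, there is a noiseless classification task with four equally likely latents, two unequally likely training domains and two candidate encoders with the following property. Minimize $L_{\beta'}$ over the two encoders and all classifiers, subject to zero training error.*

1. *With the latent as target and $\beta'\ge\beta$, every solution has error zero in all domains.*
2. *With $k$ twins as target and $\beta'<\beta2^\beta/(36k)$, every solution has error one in the test domain.*

*Proof.* Take Example A with $N=2$ and $\pi=3\cdot2^{1-\beta}$, and add an independent uniform label $Y\in\{0,1\}$ to the latent. A training instance has the blocks $X_{\rm inv}=(Y,V)$ and $X_{\rm spu}=Y$. The test domain has $X_{\rm inv}=(Y,X)$ and $X_{\rm spu}=1-Y$.

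Both blocks allow zero training error. All four values of $(Y,V)$ occur in training, so a feasible classifier on $X_{\rm inv}$ is always correct. A feasible classifier on $X_{\rm spu}$ is always wrong in the test domain.

The target is equivalent to $(Y,T)$, where $T=X$ or $T=(V_1,\ldots,V_k)$. By the independence of $Y$, the penalty of $X_{\rm inv}$ minus that of $X_{\rm spu}$ is $H(V)-\beta'I(V;T)$. Lemma B.1 gives $H(V)<\beta I(V;X)$ and $\beta_k\ge\beta/(6k\pi)=\beta2^\beta/(36k)$. The difference is therefore negative in case 1 and positive in case 2. $\square$

This task lies outside RDDG's linear model. It limits extensions of that paper's Theorem 3.2 and does not contradict it.

## 5 Related Work

### 5.1 Relation to Entropy Contraction

The reciprocal of a collapse threshold is a strong data processing constant (Ahlswede & Gács, 1976; Anantharam et al., 2013; Wu et al., 2019). Thus $\eta=1/\beta_{\rm lat}$ and $\eta'=1/\beta_1$ measure entropy contraction over a half step and a full step of the chain $V\to X\to V_1$.

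The closest earlier work is Caputo et al. (2024), who show that $(1-\eta')/(1-\eta)$ can be arbitrarily large. Read in our terms, their Example 11 already loses a factor of about $D$ as $\beta_{\rm lat}\to1$, and the two-coordinate example in Section 2 is a variant of it. We determine the worst-case order of $\eta'$ under any lower bound on $\eta$. In particular, Theorem 3.1 gives
$$\eta'\ge\tfrac1{10}\,\eta\,K^{1-1/\eta},$$
and the exponential dependence on $1/\eta$ is necessary.

Comparisons with the maximal correlation $\rho$ also bound the price. One has $\eta'\ge\rho^4$ (Ahlswede & Gács, 1976) and $\eta\le\rho^2/\min_v\mathbb P(V=v)$ (Makur & Zheng, 2020). These give $\Pi_1\le(KD\beta)^2$, which is infinite in both cases singled out in Section 2.

Our use of convex duality for entropy is standard in this literature. Erasure-type channels were used by Anantharam et al. (2013) to separate $\eta$ from $\rho^2$. Wu et al. (2019) identified the role of confidently classified subsets in setting the threshold.

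### 5.2 Relation to Multi-View Learning

Federici et al. (2020) and Tosh et al. (2021) justify learning from a second view by assuming that the views are redundant for the task, exactly or approximately. Theorem 3.1 assumes conditional independence of the views but no redundancy. Spectral analyses of self-supervised losses, such as Balestriero & LeCun (2022), concern quantities like $\rho$, which simply square when the latent is replaced by a twin.

### 5.3 Relation to Matching-Based Domain Generalization

Mahajan et al. (2021) show that matching by class can fail where matching views of the same object succeeds. Proposition 4.1 exhibits a different obstruction. Its twins share the entire latent, so the matching is already perfect.

## 6 Conclusion

In finite models with pooled information and independently drawn twins, replacing the latent by a twin can raise the required trade-off parameter from $\beta$ to order $\beta m$, and no further. In the worst case, a constant-factor loss requires $\Omega(m)$ twins. These statements concern the population information penalty. They do not analyze the cross-correlation loss used in RDDG's experiments. The exact benefit of many twins when the latent alphabet is small remains open.

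## A Proof of Theorem 3.1

We use the convention $0\log0=0$. For $t\ge0$ and $p>1$, put
$$\varphi(t)=t\log t-t+1,\qquad F_p(t)=t^p-1-p(t-1).$$
Then $0\le\varphi(t)\le(t-1)^2$. The ratio $\varphi(t)/(t\log t)=1-(1-1/t)/\log t$ is increasing for $t>1$. Maximizing over $s$ gives Young's inequality
$$su-\varphi(s)\le\exp(u)-1\qquad(s\ge0,\ u\in\mathbb R). \tag{2}$$

For an output $z$ of positive probability, define
$$f(v)=\frac{\mathbb P(z\mid V=v)}{\mathbb P(z)},\qquad w(x)=\frac{\mathbb P(z\mid X=x)}{\mathbb P(z)},\qquad g(v)=\frac{\mathbb P(z\mid V_1=v)}{\mathbb P(z)} .$$
We write $f,w,g$ for the random variables $f(V),w(X),g(V)$, each of which has mean one. Note that $g$ is evaluated at $V$. Since $Z\to V\to X\to V_1$ is a Markov chain and $(X,V_1)$ has the law of $(X,V)$,
$$w=\mathbb E[f\mid X],\qquad g=\mathbb E[w\mid V]. \tag{3}$$
Averaging $\mathbb E\varphi(f)$, $\mathbb E\varphi(w)$ and $\mathbb E\varphi(g)$ over $z$ with weights $\mathbb P(z)$ gives $I_V$, $I_X$ and $I_1$ respectively.

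**Lemma A.1.** *If $p>1$, $N>1$ and $0\le t\le N$, then $F_p(t)\le\dfrac{F_p(N)}{\varphi(N)}\varphi(t)$.*

*Proof.* Let $C=F_p(N)/\varphi(N)>0$ and $Q=C\varphi-F_p$. The function $tQ''(t)=C-p(p-1)t^{p-1}$ is strictly decreasing and has one zero $t_0>0$. So $Q$ is strictly convex before $t_0$ and strictly concave after it. As $Q(1)=Q'(1)=Q(N)=0$, we must have $1<t_0<N$. Convexity gives $Q\ge0$ on $[0,t_0]$. On $[t_0,N]$, the function is concave and nonnegative at both endpoints. $\square$

For $p>1$ and finite $K$ or $D$, define respectively
$$C_K=\frac{K^p}{\varphi(K)},\qquad C_D=(p-1)D\max\Big\{1,\frac p{\log D}\Big\}.$$

**Lemma A.2.** *Let $s,t\ge0$, with $s=0$ if $t=0$, and put $R=ps\log t-p(t-1)-\varphi(s)$. If $t\le K$, then $R\le C_K\varphi(t)$. If $s\le Dt$, then $R\le C_D\varphi(t)$.*

*Proof.* The case $t=0$ follows by continuity along $s=0$, so let $t>0$. By (2), $R\le F_p(t)$. Lemma A.1 and $F_p(K)\le K^p$ give the first claim.

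For the second, let $Q(t)$ be the maximum of $R$ over $0\le s\le Dt$. It is attained at $s=\min\{t^p,Dt\}$, and $Q(1)=0$. With $t_0=D^{1/(p-1)}>1$, differentiation gives, for $t\ne1$,
$$\frac{Q'(t)}{\log t}=\begin{cases}\dfrac{p\,(t^{p-1}-1)}{\log t},&t\le t_0,\\[3mm](p-1)D+\dfrac{p(D-1)-D\log D}{\log t},&t\ge t_0.\end{cases}$$
The first expression is increasing in $t$. At $t_0$, both expressions equal $p(p-1)(D-1)/\log D$. The second is monotone and tends to $(p-1)D$. Hence $Q'/\varphi'\le C_D$, since $\varphi'(t)=\log t$. Thus $C_D\varphi-Q$ is nonincreasing on $(0,1)$, nondecreasing on $(1,\infty)$ and zero at $1$. $\square$

**Lemma A.3.** *For every encoder and every $p>1$,*
$$pI_X\le I_V+CI_1 \tag{4}$$
*holds with $C=C_K$ if $K$ is finite, and with $C=C_D$ if $D$ is finite. The second version holds for every law of $X$.*

*Proof.* Fix $z$. By Bayes' rule, $w(x)=\mathbb P(x\mid z)/\mathbb P(x)\le K$, so $g\le K$.

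If $\mathbb P(x,v)>0$, some domain maps $x$ to $v$, so $\mathbb P(v\mid x)\ge1/D$. By (3), $w(x)\ge\mathbb P(v\mid x)f(v)\ge f(v)/D$. Averaging over $x$ given $v$ yields $f\le Dg$. The same argument shows, for any $D$, that $w$ and $g$ are positive wherever $f$ is.

By (3) and Jensen's inequality conditional on $V$,
$$\mathbb E\varphi(w)=\mathbb E[w\log w]=\mathbb E[f\log w]\le\mathbb E[f\log g].$$
Since $\mathbb Eg=1$, Lemma A.2 gives
$$p\,\mathbb E\varphi(w)-\mathbb E\varphi(f)\le\mathbb E\big[pf\log g-p(g-1)-\varphi(f)\big]\le C\,\mathbb E\varphi(g).$$
Averaging over $z$ proves (4). $\square$

*Proof of Theorem 3.1.* If $I_V\le\beta I_X$, then (4) yields
$$I_X\le\frac C{p-\beta}\,I_1\qquad(p>\beta). \tag{5}$$
For $C=C_K$ and $p=\beta+1/\log K$, the coefficient is
$$\exp(1)\,K^{\beta-1}\,\frac{K\log K}{\varphi(K)}\le\exp(1)\,K^{\beta-1}\,\frac{2\log2}{\varphi(2)}<10K^{\beta-1}.$$
For $C=C_D$ and $p=2\beta$, we have $C_D\le4\beta d$, so the coefficient is at most $4d$. This proves the first claim.

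For the second, put $I_0=0$ and condition on $U=(V_1,\ldots,V_{j-1})$. This changes the law of $X$, but preserves the encoder and the independence and laws of $e$ and $e_j$. So (4) holds conditionally with $C=C_D$. By the chain rule and the Markov property,
$$I(Z;X\mid U)=I_X-I_{j-1},\qquad I(Z;V\mid U)=I_V-I_{j-1},\qquad I(Z;V_j\mid U)=I_j-I_{j-1}.$$
For $j\le k$, we have $0\le I_{j-1}\le I_k$, and hence
$$p(I_X-I_k)\le I_V+C_D(I_j-I_{j-1}).$$
Averaging over $j=1,\ldots,k$ with $p=2\beta$ gives $\beta I_X\le(2\beta+4\beta d/k)I_k$. $\square$

## B Proof of Theorem 3.2

Let $h$ be the binary entropy. We use $h(u)\le u(1+\log(1/u))$, which is an equality up to $O(u^2)$ as $u\to0$.

**Lemma B.1.** *In Example A,*
$$\frac{H(V)}{I(V;X)}<1+\log_N\frac3\pi,\qquad \beta_k\ge\beta_{\rm lat}\max\Big\{1,\frac1{k\pi}\Big\},$$
$$1+\log_N\frac1{10\pi}\ \le\ \beta_{\rm lat}\ \le\ 1+\log_N\frac1\pi .$$
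*In particular, if $\pi=3N^{1-b}$, then $H(V)<bI(V;X)$ and $\beta_{\rm lat}\ge b/6$.*

*Proof.* We have $H(V)=h(\pi/N)<(\pi/N)\log(3N/\pi)$. The event $V=1$ forces $X=1$, so it contributes $(\pi/N)\log N$ to $I(V;X)=\mathbb E\,\mathrm{KL}(\mathbb P_{X\mid V}\|\mathbb P_X)$. This gives the first bound.

The domains $e_1,\ldots,e_k$ are independent of $(Z,X)$. Given these domains, the twins reveal $X$ if one of them is clear, and are constant otherwise. Hence
$$I_k\le I(Z;V_1,\ldots,V_k\mid e_1,\ldots,e_k)=\big(1-(1-\pi)^k\big)I_X\le\min\{1,k\pi\}\,I_X ,$$
which gives the bound on $\beta_k$.

Take any encoder with $I_X>0$, and let $r=I_V/I_X\ge1$. Theorem 3.1 with $K=N$ gives
$$I_X\le10N^{r-1}I_1\le10N^{r-1}\pi I_X.$$
Solving for $r$ proves the lower bound on $\beta_{\rm lat}$.

For the upper bound, let $Z=VB$ with an independent $B\sim\mathrm{Bernoulli}(t)$. As $t\to0$,
$$I_V=h\Big(\frac{t\pi}N\Big)-\frac\pi Nh(t)=\frac{t\pi}N\log\frac N\pi+O(t^2),$$
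$$I_X=h\Big(\frac{t\pi}N\Big)-\frac{h(t\pi)}N=\frac{t\pi}N\log N+O(t^2).$$
The ratio tends to $1+\log_N(1/\pi)$.

Finally, $\pi=3N^{1-b}$ gives $\beta_{\rm lat}\ge\max\{1,b-\log_230\}\ge b/6$. $\square$

**Lemma B.2.** *Let $\beta\ge27\log D$ and $\delta^2=3\log D/\beta$. In Example B,*
$$H(V)<\beta I(V;X),\qquad\beta_{\rm lat}\ge\frac\beta{12},\qquad\beta_k\ge\frac{D\beta^2}{108\,k\log D}.$$

*Proof.* Put $n=1/a=2D/3$. We have $\mathbb P(V=1\mid X)=a(1+\delta X)$, so $\mathbb P(X=x\mid V=1)=(1+\delta x)/2$. Pinsker's inequality on the event $V=1$ and the bound $\mathrm{KL}\le\chi^2$ give
$$\frac{a\delta^2}2\le I(V;X)\le\frac{(a\delta)^2}{a(1-a)}=\frac{\delta^2}{n-1}. \tag{6}$$
Since $D\ge4$,
$$H(V)\le a(1+\log n)<\tfrac32a\log D=\beta a\delta^2/2\le\beta I(V;X).$$

Fix an encoder and an output $z$. By (3), $w=1+bX$ with $b=a\delta(f(1)-f(0))$. As $\operatorname{Var}f=a(1-a)(f(1)-f(0))^2$, we have $b^2=\delta^2\operatorname{Var}f/(n-1)$. Bayes' rule gives $f\le n$, so Lemma A.1 with $p=2$ yields
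$$b^2\le\frac{\delta^2(n-1)}{\varphi(n)}\,\mathbb E\varphi(f). \tag{7}$$
The ratio $\varphi(2D/3)/(D\log D)$ increases with $D$ and exceeds $1/6$ at $D=4$. So $\varphi(n)\ge D\log D/6$. It follows that $\mathbb E\varphi(w)\le b^2\le(12/\beta)\,\mathbb E\varphi(f)$. Averaging over $z$ gives $\beta_{\rm lat}\ge\beta/12$.

The likelihood ratio of $z$ given $k$ twins is $1+bS$, where $S=\mathbb E[X\mid V_1,\ldots,V_k]$. By Pinsker's inequality, conditional independence of the twins and (6),
$$\mathbb ES^2\le2I(X;V_1,\ldots,V_k)\le2kI(X;V)\le\frac{2k\delta^2}{n-1}.$$
Combining this with (7),
$$\mathbb E\varphi(1+bS)\le b^2\,\mathbb ES^2\le\frac{2k\delta^4}{\varphi(n)}\,\mathbb E\varphi(f)\le\frac{108\,k\log D}{D\beta^2}\,\mathbb E\varphi(f).$$
Averaging over $z$ proves the last claim. $\square$

*Proof of Theorem 3.2.* Suppose first that $\beta\ge27\log D$. Example B lies in $\mathcal M(2,D)\subseteq\mathcal M(K,D)$, and $m\le\frac{28}{27}D\beta/\log D$. Since $\beta_k\ge\beta_{\rm lat}$, Lemma B.2 gives
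$$\beta_k\ge\max\{\beta/12,\ \beta m/(112k)\}.$$

Now suppose that $\beta<27\log D$, and put $M=\min\{K^{\beta-1},3D\}$. Then $m\le28M/3$.

If $M<6$, then $K^{\beta-1}<6$, so $\beta<4$ and $m<6$. Let $V=X$ be a uniform bit, with a single domain. All thresholds equal one, and the claim holds.

If $M\ge6$, take Example A with
$$\pi=3/M,\qquad N=\max\{2,M^{1/(\beta-1)}\},\qquad b=1+\log_NM\le\beta .$$
Since $N\le K$ and $1/D\le\pi\le1/2$, the model lies in $\mathcal M(K,D)$. If $M^{1/(\beta-1)}\ge2$, then $b=\beta$. Otherwise $M<2^{\beta-1}\le K^{\beta-1}$, so $M=3D$ and $b>\log_2D>\beta/19$. In both cases $\pi=3N^{1-b}$. Lemma B.1 then gives $H(V)<\beta I(V;X)$ and
$$\beta_k\ge\frac b6\max\Big\{1,\frac M{3k}\Big\}\ge\frac\beta{114}\max\Big\{1,\frac m{28k}\Big\}\ge\frac\beta{3200}\max\Big\{1,\frac mk\Big\}.\qquad\square$$

## C Proof of Theorem 3.3

**Lemma C.1.** *Fix $\beta>1$ and $a\in(0,1)$. There is a constant $C_0=C_0(\beta,a)$ such that, for all sufficiently large finite $K$, inequality (4) holds in $\mathcal M(K,\infty)$ with*
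$$p=\beta+\frac1{\log K},\qquad C=\exp(1-a)\frac{K^\beta}{\varphi(K)}+C_0 .$$

*Proof.* Fix $\delta\in(0,1)$ with $(1-\delta)^\beta>a$. Put $\theta=\log\sqrt K/\sqrt K$ and $p'=\beta-1/\log K$. Take $K$ large enough that $\log K\ge2$, $p'>1$ and $(1-\delta)^\beta(1-5\theta)\ge a$.

Fix $z$, and let $E$ be the event $w>\sqrt K$. Define
$$q=\mathbb P(E\mid V),\qquad\tau=\mathbb E[w\mathbf 1_E\mid V],\qquad\Gamma=\exp\mathbb E[\log w\mid V].$$
Then $\tau\le g$ and $\Gamma\le g$. Where $\Gamma=0$, we also have $f=0$. Since $E$ is determined by $X$, (3) gives $\mathbb E[fq]=\mathbb E[w\mathbf 1_E]=\mathbb E\tau$. Also $\mathbb E\varphi(w)=\mathbb E[f\log\Gamma]$. By (2) and $\mathbb Eg=1$,
$$p\,\mathbb E\varphi(w)-\mathbb E\varphi(f)=\mathbb E\big[f(p\log\Gamma-aq)-\varphi(f)+a\tau\big]\le\mathbb ER,$$
where
$$R=\Gamma^p\exp(-aq)-1+a\tau-p(g-1).$$
It suffices to prove $R\le C\varphi(g)$ pointwise.

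**Case $|g-1|\le\delta$.** On $E$, we have $1\le\log w\le\theta w$. Thus $q\le\theta\tau$ and $\mathbb E[\mathbf 1_E\log w\mid V]\le\theta\tau$. Apply the conditional arithmetic-geometric mean inequality to the variable that equals $1$ on $E$ and $w$ elsewhere. This gives
$$\Gamma\le(g-\tau+q)\exp(\theta\tau)\le(g-\tau+\theta\tau)(1+2\theta\tau)\le g-(1-5\theta)\tau,$$
where we used $\tau\le g\le2$ and $\theta<1/5$. Since $p-1\le\beta$,
$$g^p-\Gamma^p\ge g^{p-1}(g-\Gamma)\ge(1-\delta)^\beta(1-5\theta)\tau\ge a\tau .$$
Hence $R\le F_p(g)$. By Lemma A.1 with $N=2$, this is at most $2^{\beta+1}\varphi(g)/\varphi(2)$.

**Case $|g-1|>\delta$.** Suppose first that $\Gamma>0$. We have $w\le K$ on $E$ and $w\le\sqrt K$ elsewhere, so $\log\Gamma\le\frac{1+q}2\log K$. Equivalently, $1-q\le2-2\log\Gamma/\log K$. Since $-aq\le-a+(1-q)$,
$$\Gamma^p\exp(-aq)\le\exp(2-a)\,\Gamma^{p'}\le\exp(2-a)\,g^{p'} .$$
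This also holds when $\Gamma=0$. Lemma A.1 gives
$$g^{p'}\le\frac{K^{p'}}{\varphi(K)}\varphi(g)+p'g,$$
and $K^{p'}=\exp(-1)K^\beta$. The remaining terms of $R$ sum to at most $p-1\le\beta$, because $a\tau\le pg$. Therefore
$$R\le\exp(1-a)\frac{K^\beta}{\varphi(K)}\varphi(g)+8\beta(1+g).$$
Finally, $(1+g)/\varphi(g)$ is bounded on $\{g\ge0:|g-1|>\delta\}$ by a constant depending only on $\delta$.

A single $C_0(\beta,a)$ thus covers both cases. Averaging over $z$ completes the proof. $\square$

*Proof of Theorem 3.3.* Put $M=\min\{K^{\beta-1},D\}$, which tends to infinity.

*Upper bound.* A model with $\beta_{\rm lat}<\beta$ has an encoder with $0<I_V<\beta I_X$. If $K$ is finite, Lemma C.1 and (5) give
$$I_X\le\big(\exp(1-a)+o(1)\big)K^{\beta-1}I_1$$
for each fixed $a\in(0,1)$, uniformly over models and encoders. If $D$ is finite, (5) with $C=C_D$ and $p=\log D$ gives
$$I_X\le\frac{\log D-1}{\log D-\beta}\,D\,I_1=(1+o(1))DI_1 .$$
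Since $a$ can be arbitrarily close to one, $I_X\le(1+o(1))MI_1$. Hence $\beta_1\le I_V/I_1\le(1+o(1))\beta M$.

*Lower bound.* Fix $\varepsilon\in(0,1)$, and take Example A with $N=M^{1/(\beta-1)}$ and $\pi=(1+\varepsilon)/M$. For large $M$, we have $2\le N\le K$ and $1/D\le\pi\le1/2$, so the model lies in $\mathcal M(K,D)$. Lemma B.1 gives
$$\beta-\log_N20\ \le\ \beta_{\rm lat}\ \le\ \beta-\log_N(1+\varepsilon)\ <\ \beta$$
and
$$\beta_1\ge\frac{\beta_{\rm lat}}\pi\ge\frac{(\beta-\log_N20)\,M}{1+\varepsilon}.$$
Since $N\to\infty$ and $\varepsilon$ is arbitrary, $\Pi_1\ge(1-o(1))\beta M$. $\square$
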